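\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\title{Output Analysis for Log-Concave Targets\\ with Fewer Draws than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relative fixed-volume rule stops a Markov chain Monte Carlo (MCMC) simulation once a confidence region for the mean is an $\epsilon$th fraction of the spread of the target. The effective sample size it asks for tends to $2\pi e/\epsilon^2$ as the dimension $p$ grows. Yet no such region can be certified from fewer than $p$ draws alone. We remove this obstacle for log-concave targets by describing the region through the unnormalized density. Our region is a level set of the density, shrunk toward the Monte Carlo estimate. It needs $O(p)$ memory, and checking membership costs one density evaluation. For a stationary chain with a known bound on its mixing time, and for $p\ge16/\alpha$, coverage and volume are guaranteed in finite samples at level $1-\alpha$. Measured in mixing times, the run length is polylogarithmic in $p$ for every log-concave target, and free of $p$ under a relative smoothness condition. For $\epsilon\le(\log 2p)^{-1/2}$, order $\kappa_p\log p/\epsilon^2$ independent draws suffice, where $\kappa_p=O(\log p)$ is the Poincar\'e constant for quadratic forms of isotropic log-concave vectors. Conversely, for small $\epsilon$ and large $p$, every coordinate-free procedure using at most $p^{1/50}$ evaluations per membership check needs order $\min\{p^{1/50},\log p/\epsilon^2\}$ draws.
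\end{abstract}

\section{Introduction}

Let $F$ be a distribution on $\R^p$ with mean $\theta$ and covariance matrix $\Lambda$. An $F$-invariant Markov chain $\{X_t\}$ gives the estimate $\theta_n=n^{-1}\sum_{t=1}^nX_t$, and the user must decide when $n$ is large enough. Building on Glynn and Whitt (1992) and Jones et al.\ (2006), Vats, Flegal and Jones (2019) proposed stopping when a $100(1-\alpha)\%$ confidence region $\cC$ is small relative to the target. Writing $|\cdot|$ for the determinant, the goal is
\begin{equation}\label{eq:goal}
\theta\in\cC\qquad\text{and}\qquad \Vol(\cC)^{1/p}\le\epsilon\,|\Lambda|^{1/2p}.
\end{equation}
We say that a region \emph{succeeds} if \eqref{eq:goal} holds.

Vats et al.\ (2019) take $\cC$ to be an ellipsoid shaped by an estimate of $\Sigma$, the covariance matrix in the Markov chain central limit theorem. Their rule amounts to waiting until the effective sample size $\mathrm{ESS}=n(|\Lambda|/|\Sigma|)^{1/p}$ reaches
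\begin{equation}\label{eq:W}
W_{p,\alpha,\epsilon}=\frac{\omega_p^{2/p}\chi^2_{1-\alpha,p}}{\epsilon^2}\;\longrightarrow\;\frac{2\pi e}{\epsilon^2}\qquad(p\to\infty),
\end{equation}
where $\omega_p$ is the volume of the unit ball. This suggests that several thousand effective samples are enough in any dimension. However, the estimates of $\Sigma$ and $\Lambda$ are singular until there are more than $p$ batches or draws, and those authors leave very large $p$ as an open problem. Pengel, Yang and Zhou (2024) allow $p$ to grow and obtain run lengths polynomial in $p$. Gong and Flegal (2016) handle large $p$ one component at a time. For independent data, Kim and Ramdas (2024) give confidence sets whose coverage does not depend on the dimension, but do not address the volume in \eqref{eq:goal}.

A better covariance estimator cannot solve the problem. With fewer than $p$ draws, no region computed from the draws alone succeeds reliably, even for normal targets (Proposition~\ref{prop:draws}). Learning the shape of $F$ from its density is also expensive: bringing a convex body to isotropic position takes nearly $p^3$ evaluations (Liu et al., 2026).

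We show that the shape need not be learned. An MCMC user can usually evaluate the density up to a constant. A suitable level set of the density has volume at most a constant to the power $p$ times $|\Lambda|^{1/2}$, whatever $\Lambda$ is. A shrunken copy of it therefore meets the volume requirement automatically. It remains to check that this copy covers $\theta$, and by convexity a few further batch means suffice for the check.

For log-concave $F$ we prove three things. First, the resulting sequential rule is valid in finite samples, given a stationary start and a bound on the mixing time (Theorem~\ref{thm:valid}). Second, it stops after a number of mixing times that is free of $p$ for smooth targets (Theorem~\ref{thm:smooth}) and polylogarithmic in $p$ in general (Theorem~\ref{thm:general}). Third, a factor $\log p$ is unavoidable for all coordinate-free procedures with inexpensive membership checks (Theorem~\ref{thm:lower}). Thus access to the density lowers the price of dimension from $p$ draws to polylogarithmically many. For such procedures, the dimension-free order in \eqref{eq:W} is attainable for smooth targets but not for all log-concave ones.

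Several ingredients come from earlier work. Pereyra (2017) uses level sets of a log-concave posterior as credible regions. Our coverage check is related to the convex hull method of Kuchibhotla, Balakrishnan and Wasserman (2024). Bounding the run length leads to a question about norms of sums of random points of a convex body, which goes back to Bourgain et al.\ (1988). We use the Gaussian comparisons of Eldan and Lehec (2014) and Bizeul and Klartag (2025), and sharpen the former for sums. To our knowledge, the stopping rule, its guarantees and Theorem~\ref{thm:lower} are new.

Section~\ref{sec:rule} defines the rule and establishes its validity. Section~\ref{sec:ess} contains the upper and lower bounds on the sample size. Section~\ref{sec:examples} gives examples and Section~\ref{sec:discussion} discusses limitations. Proofs are in the supplementary material.

\subsection{An Illustrative Example}\label{sub:illust}

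Let $X_1,\dots,X_N$ be independent draws from $F=N_p(\theta,\Lambda)$, and let $K$ be the level set of the density with $F(K)=1-\alpha$. Shrink $K$ toward the sample mean:
\[
\cC=\theta_N+\frac{K-\theta_N}{1+\sqrt N}.
\]
Then $\theta\in\cC$ exactly when $\theta+\sqrt N(\theta-\theta_N)\in K$. This point has law $F$, so the coverage is $1-\alpha$. Since $\Vol(K)^{2/p}=\epsilon^2W_{p,\alpha,\epsilon}|\Lambda|^{1/p}$, the volume requirement holds once $N\ge W_{p,\alpha,\epsilon}$. For $p=10^6$ and $\epsilon=.05$ this is about $6850$ draws, and no matrix has been formed.

This calculation uses normality, independence and knowledge of the right level. The rule below uses none of them.

\section{Termination Rules}\label{sec:rule}

Throughout, $0<\alpha\le1/2$ and $0<\epsilon\le1$. The letters $c$ and $C$ denote positive universal constants, and $c_\alpha$ and $C_\alpha$ depend only on $\alpha$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

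\begin{cond}\label{cond:lc}
$F$ has density proportional to $e^{-U}$, where $U:\R^p\to(-\infty,\infty]$ is convex and lower semicontinuous. The chain is stationary, and $p\ge16/\alpha$.
\end{cond}

If $P$ is the transition kernel, put $\beta(m)=\int\|P^m(x,\cdot)-F\|_{TV}\,F(dx)$.

\begin{cond}\label{cond:mix}
For some integer $\tau\ge1$, $\beta(m)\le2^{-m/\tau}$ for all $m\ge\tau$.
\end{cond}

We call $\tau$ a mixing time. Every geometrically ergodic chain has one (Nummelin and Tuominen, 1982), and $\tau=1$ for independent draws.

The rule has two inputs besides $\epsilon$: an initial batch size $n^*$ and a number $k\ge1$ of checking batches. Set
\[
K=\{x:U(x)\le U(X_0)+p\},\qquad r=\epsilon/40 .
\]
At stage $j=1,2,\dots$, let $b_j=2^{j-1}n^*$ and continue the chain for $2(k+1)$ batches of size $b_j$. Discard the odd-numbered batches and call the means of the others $Z_{j,0},\dots,Z_{j,k}$. Stop at the first stage $J$ for which
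\begin{equation}\label{eq:check}
Z_{J,i}\in Z_{J,0}+r(K-Z_{J,0}),\qquad i=1,\dots,k.
\end{equation}
Then report
\begin{equation}\label{eq:region}
\cC=Z_{J,0}+2r(K-Z_{J,0})=\Big\{x:\;U\Big(Z_{J,0}+\frac{x-Z_{J,0}}{2r}\Big)\le U(X_0)+p\Big\}.
\end{equation}
Let $T$ be the total number of iterations, so that $T\le4(k+1)b_J$.

The rule is affine equivariant and ignores the normalizing constant. It stores $O(p)$ numbers, performs $O(p)$ operations per iteration, and evaluates $U$ only $k$ times per stage. Its validity depends on the law of a batch mean only through the univariate quantity
\[
q(b)=\sup_{u\ne0}\Pr\Big\{u^T(\theta-\theta_b)>\frac{\epsilon}{200}\,(u^T\Lambda u)^{1/2}\Big\}.
\]

\begin{theorem}\label{thm:valid}
Under Condition~\ref{cond:lc},
\[
\Pr(T<\infty\text{ and $\cC$ does not succeed})\le\frac4p+\sum_{j\ge1}\big\{(k+1)\beta(b_j)+q(b_j)^k\big\}.
\]
If Condition~\ref{cond:mix} also holds, there is a universal $C$ such that the right side is at most $\alpha$ under either of the following tunings:
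\begin{enumerate}
\item[(a)] $k=1$ and $n^*\ge C\tau/(\alpha\epsilon^2)$;
\item[(b)] $k\ge C\log\{\alpha^{-1}\log(3/\epsilon)\}$, $n^*\ge C\tau\log\{(k+1)/\alpha\}$, and $q(b)\le2/3$ for all $b\ge n^*$.
\end{enumerate}
\end{theorem}

\begin{remark}
Tuning (a) needs only a bound on $\tau$. Tuning (b) permits a much smaller $n^*$. Its requirement on $q$ holds if every one-dimensional projection of $\theta_b-\theta$ is symmetric, or log-concave, or within Kolmogorov distance $1/6$ of a centered normal law. No $p$-dimensional limit theorem is involved.
\end{remark}

\begin{remark}
If the law of $X_0$ is within total variation distance $\delta$ of $F$, the failure probabilities in Theorems~\ref{thm:valid}--\ref{thm:general} increase by at most $\delta$.
\end{remark}

\section{Effective Sample Size}\label{sec:ess}

We now bound the time to termination. For smooth targets only second moments of the chain matter.

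\begin{theorem}\label{thm:smooth}
Let Condition~\ref{cond:lc} hold. Suppose that $U$ is twice continuously differentiable on $\R^p$ with $\nabla^2U\preceq H$ for a fixed matrix $H$, which need not be known. Put
\[
v=\sup_{b\ge1}\;\frac bp\,\tr\{H\,\Var(\theta_b)\}.
\]
Then, with probability at least $1-\alpha$,
\[
T\le Ck\max\Big\{n^*,\frac{kv}{\alpha\epsilon^2}\Big\}.
\]
Under Condition~\ref{cond:mix}, $v\le C\tau\,\tr(H\Lambda)/p$.
\end{theorem}

\begin{remark}\label{rem:am}
Suppose that $H=L_0\Lambda^{-1}$ for a number $L_0$. This relative smoothness condition holds with $L_0=1$ for every normal target. Tuning (a) with its smallest $n^*$ then gives $T\le CL_0\tau/(\alpha\epsilon^2)$, with no other dependence on $p$.

If $P$ is also reversible and positive, all autocovariances are nonnegative. Hence $b\Var(\theta_b)\preceq\Sigma$ and $v\le L_0\,\tr(\Lambda^{-1}\Sigma)/p$. The leading term then involves the arithmetic mean of the eigenvalues of $\Lambda^{-1}\Sigma$, whereas ESS involves their geometric mean.
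\end{remark}

For general log-concave targets we need one geometric constant. A random vector is isotropic if it has mean zero and identity covariance. Let $\kappa_p$ be the smallest number such that
\[
\Var(X^TDX)\le\kappa_p\|D\|_F^2
\]
for all isotropic log-concave $X$ in $\R^p$ and all symmetric $D$, where $\|\cdot\|_F$ is the Frobenius norm. The normal law gives $\kappa_p\ge2$. Klartag (2023) proved that such $X$ satisfy a Poincar\'e inequality with constant $C\log p$, so $\kappa_p\le C\log p$. Write $\ell=\log(2p)$ and
\[
N_{p,\epsilon}=\kappa_p\,\ell\,\Big(\frac1{\epsilon^2}+\frac{\sqrt\ell}{\epsilon}\Big).
\]

\begin{theorem}\label{thm:general}
Let Condition~\ref{cond:lc} hold and let $k=1$. If $m$ is a positive integer with $\beta(m)\le c_\alpha(\epsilon/\ell)^8$, then with probability at least $1-\alpha$,
\[
T\le C_\alpha\max\{n^*,\;mN_{p,\epsilon}\}.
\]
\end{theorem}

Use tuning (a) with its smallest $n^*$. Under Conditions~\ref{cond:lc} and \ref{cond:mix}, with probability at least $1-2\alpha$ the rule returns a successful region within
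\[
C_\alpha\,\tau\log(\ell/\epsilon)\,N_{p,\epsilon}
\]
iterations. For independent draws, $C_\alpha N_{p,\epsilon}$ iterations suffice. Nothing is assumed about smoothness, symmetry or the condition number of $\Lambda$.

\subsection{Lower Bounds for Effective Sample Size}

Both lower bounds concern independent draws, for which $\mathrm{ESS}=n$. The first is elementary and shows that the density must be used.

\begin{proposition}\label{prop:draws}
Let $N\le p-1$. For every region computed from $N$ independent draws alone, and for every $\epsilon$, the infimum over normal targets of the probability of success is zero.
\end{proposition}

Next we allow density evaluations. A \emph{coordinate-free procedure} with $N$ draws and $M$ evaluations decides whether a candidate $x$ belongs to $\cC$ by evaluating $U$ at no more than $M$ points of the form
\[
x+\sum_{i=1}^Na_i(X_i-x),\qquad a\in\R^N.
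\]
Each vector $a$, and the final decision, may be any measurable function of the values already seen and of an independent random seed. The region is the set of accepted candidates. It need not be convex, and it need not be centered at a sample mean. The rule of Section~\ref{sec:rule}, truncated at $N$ draws, has this form.

\begin{theorem}\label{thm:lower}
There are universal constants $c>0$ and $p_0$ such that, for each $p\ge p_0$, some convex body $\cK\subset\R^p$ has the following property. Let $F$ be uniform on $\cK$ and let $\epsilon\le c$. If a coordinate-free procedure with $N$ independent draws and $M\le p^{1/50}$ evaluations succeeds with probability at least $0.9$, then
\[
N\ge\min\Big\{p^{1/50},\;\frac{c\log p}{\epsilon^2}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $N^*$ be the least number of independent draws with which some coordinate-free procedure, using at most $p^{1/50}$ evaluations, succeeds with probability at least $0.9$ for every log-concave target. For large $p$ and $p^{-1/200}\le\epsilon\le\ell^{-1/2}$,
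\[
\frac{c\log p}{\epsilon^2}\;\le\;N^*\;\le\;\frac{C\kappa_p\log p}{\epsilon^2}.
\]
\end{corollary}

The upper bound follows from Theorems~\ref{thm:valid} and \ref{thm:general} with $\alpha=.05$, because the truncated rule makes $O(\log N_{p,\epsilon})$ evaluations.

\begin{remark}
By Klartag's bound, the two sides of Corollary~\ref{cor:main} differ by a factor $O(\log p)$. A preprint of Letwin (2026) states that $\kappa_p\le8$, in which case they agree up to a constant. None of our proofs uses that result.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Bayesian Logistic Regression}

Consider logistic regression with covariate vectors $z_1,z_2,\dots$ and a $N_p(0,s^2I)$ prior. The posterior is log-concave, and we may take $H=s^{-2}I+\frac14\sum_iz_iz_i^T$. The random walk Metropolis--Hastings sampler is geometrically ergodic (Vats et al., 2019), so Condition~\ref{cond:mix} holds for some $\tau$. Since $\nabla^2U\succeq s^{-2}I$, we have $\Lambda\preceq s^2I$. Under tuning (a) with its smallest $n^*$, Theorem~\ref{thm:smooth} gives
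\[
T\le\frac{C\tau}{\alpha\epsilon^2}\Big(1+\frac{s^2}{p}\sum_i\|z_i\|^2\Big)
\]
with probability at least $1-\alpha$. Suppose there are $O(p)$ observations and the prior variances $s^2\|z_i\|^2$ of the linear predictors are bounded. Then the number of mixing times is bounded in $p$.

\subsection{Vector Autoregressive Process}

Let $X_t-\theta=\Phi(X_{t-1}-\theta)+e_t$ with independent normal innovations. Suppose that $\Phi\Lambda$ is symmetric and that $\Phi$ has eigenvalues $\phi_i\in[0,1)$. Batch means are normal, so $q(b)\le1/2$ and tuning (b) applies. With $H=\Lambda^{-1}$,
\[
v=\frac1p\sum_{i=1}^p\frac{1+\phi_i}{1-\phi_i}.
\]
One slow component affects the initial batch size, but it enters the term of order $\epsilon^{-2}$ only with weight $1/p$.

\section{Discussion}\label{sec:discussion}

The region \eqref{eq:region} is specified by one inequality in $U$, not by a list of axes. Its shape follows the target and not $\Sigma$. When the run is long enough to estimate $\Sigma$ well, the usual ellipsoid can therefore be much smaller (see Remark~\ref{rem:am}). Our rule is meant for runs too short for that ellipsoid to exist.

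The results concern the mean of the full state vector under a log-concave target. They do not cover general functions of the state, whose density is rarely available. The rule also needs a bound on the mixing time, so it does not diagnose convergence. We have not optimized constants or carried out a numerical study. Section~\ref{sub:illust} suggests that the constants can be reduced considerably.

Two gaps remain in the theory. For $\epsilon>\ell^{-1/2}$, the second term of $N_{p,\epsilon}$ has no matching lower bound. Also, Theorem~\ref{thm:lower} is proved only for coordinate-free procedures.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of Theorem \ref{thm:valid}}

We use three known facts.
\begin{enumerate}
\item[(i)] For log-concave $F$, $\Var_F\,U\le p$ (see Fradelizi, Madiman and Wang, 2016).
\item[(ii)] A real log-concave $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y>0)\ge1/e$ and $\E Y^4\le C$ (Lov\'asz and Vempala, 2007).
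\item[(iii)] If consecutive blocks of a stationary Markov chain are separated by lags at least $m_1,m_2,\dots$, their joint law is within total variation distance $\sum_i\beta(m_i)$ of the product of their marginal laws (Berbee, 1979).
\end{enumerate}
Let $\bar U=\E_FU$ and define
\[
\mathcal E=\{|U(X_0)-\bar U|\le p/2\},\qquad K_0=\{x:U(x)\le\bar U+p/2\}.
\]
By (i) and Chebyshev's inequality, $\Pr(\mathcal E^c)\le4/p$ and $F(K_0)\ge1-4/p\ge7/8$. On $\mathcal E$ we have $K\supset K_0$.

\begin{lemma}\label{lem:geom}
On $\mathcal E$, $\Vol(K)^{1/p}\le20|\Lambda|^{1/2p}$. Moreover, for every $u$,
\[
\sup_{x\in K_0}u^T(x-\theta)\ge\tfrac15(u^T\Lambda u)^{1/2}.
\]
\end{lemma}

\begin{proof}
The entropy of $F$ is $\bar U+\log\int e^{-U}$, and it is at most that of $N_p(\theta,\Lambda)$. Hence
\[
\Vol\{U\le t\}\le e^t\int e^{-U}\le e^{t-\bar U}(2\pi e)^{p/2}|\Lambda|^{1/2}.
\]
On $\mathcal E$ the level defining $K$ is at most $\bar U+3p/2$, and $e^{3/2}\sqrt{2\pi e}<20$.

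For the second claim, let $Y=u^T(X-\theta)/(u^T\Lambda u)^{1/2}$ with $X\sim F$. By (ii), $\Pr(Y>1/5)\ge1/e-1/5>1/8$. So the half-space $\{Y>1/5\}$ meets $K_0$.
\end{proof}

Since $2r=\epsilon/20$, the volume requirement holds on $\mathcal E$. The lemma also shows that on $\mathcal E$ the closed convex set $K$ has finite volume and nonempty interior, so it is compact.

We turn to coverage. By (iii), we may replace $X_0$ and the retained batches by independent copies at a cost of $\sum_j(k+1)\beta(b_j)$ in probability. Fix $j$ and condition on $X_0$ and $z=Z_{j,0}$. Suppose that $\mathcal E$ holds and $\theta\notin z+2r(K-z)$. Choose a strictly separating direction $u$ from a fixed countable dense set. It depends only on $X_0$ and $z$. Put
\[
d=u^T(\theta-z),\qquad h=\sup_{x\in K}u^T(x-\theta)\ge\tfrac15(u^T\Lambda u)^{1/2}.
\]
Separation means $d>2r(h+d)$, so $(1-r)d>(1-2r)d>2rh$. If $Z_{j,i}$ satisfies \eqref{eq:check}, then $u^T(Z_{j,i}-z)\le r(h+d)$, and therefore
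\[
u^T(\theta-Z_{j,i})\ge(1-r)d-rh>rh\ge\frac{\epsilon}{200}(u^T\Lambda u)^{1/2}.
\]
All $k$ checks thus pass with conditional probability at most $q(b_j)^k$. Summing over $j$ proves the first claim.

Now assume Condition~\ref{cond:mix}. Let $Y_t$ be a standardized projection of $X_t$. Couple $Y_m$ with a copy independent of $Y_0$. H\"older's inequality and (ii) give $|\E Y_0Y_m|\le2\beta(m)^{1/2}(\E Y_0^4)^{1/2}\le C\beta(m)^{1/2}$. Summing over $m$ and applying Chebyshev's inequality,
\begin{equation}\label{eq:var}
b\,\Var(\theta_b)\preceq C\tau\Lambda,\qquad q(b)\le\frac{C\tau}{b\epsilon^2}.
\end{equation}
Under either tuning, $4/p\le\alpha/4$ and $\sum_j(k+1)\beta(b_j)\le2(k+1)2^{-n^*/\tau}\le\alpha/4$. Under (a), \eqref{eq:var} gives $\sum_jq(b_j)\le\alpha/4$. Under (b), the bound on $q(b_j)$ in \eqref{eq:var} exceeds $2/3$ for at most $C\log(3/\epsilon)$ stages, and it halves at each stage. Hence $\sum_jq(b_j)^k\le C\log(3/\epsilon)(2/3)^k\le\alpha/4$. \qed

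\section{Proof of Theorem \ref{thm:smooth}}

A \emph{gauge} is a finite, nonnegative, convex and positively homogeneous function on $\R^p$. By Lemma~\ref{lem:geom}, $\theta$ is interior to $K_0$. Thus
\[
\varphi(x)=\inf\{\lambda>0:x\in\lambda(K_0-\theta)\}
\]
is a gauge. The check \eqref{eq:check} at stage $j$ can be written as
\[
(Z_{j,i}-\theta)+(1-r)(\theta-Z_{j,0})\in r(K-\theta).
\]
So on $\mathcal E$ the rule stops by stage $j$ whenever
\begin{equation}\label{eq:pass}
\varphi(\theta-Z_{j,0})\le r/2\quad\text{and}\quad\varphi(Z_{j,i}-\theta)\le r/2,\qquad i=1,\dots,k.
\end{equation}

Under the smoothness assumption, $\nabla U$ is integrable with mean zero under $F$. By Jensen's inequality, $U(\theta+x)\le\E_FU(X+x)\le\bar U+x^THx/2$. Hence $\varphi(x)^2\le x^THx/p$, and $\E\,\varphi(\pm(\theta_b-\theta))^2\le v/b$. By Markov's inequality, \eqref{eq:pass} fails with probability at most $4(k+1)v/(b_jr^2)$.

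Take the first $j$ for which this bound is at most $\alpha/2$. Then $b_j\le\max\{n^*,Ckv/(\alpha\epsilon^2)\}$, and $T\le4(k+1)b_j$ with probability at least $1-\alpha$. The bound on $v$ follows from \eqref{eq:var}. \qed

\section{Proof of Theorem \ref{thm:general}}

Write $\kappa=\kappa_p$ and let $G\sim N_p(0,I)$. Part (a) of the next lemma is essentially due to Bizeul and Klartag (2025). Part (b) follows the method of Eldan and Lehec (2014), with a matrix concentration step that removes all dependence on $p$ from the leading term.

\begin{lemma}\label{lem:compare}
Let $X,X_1,\dots,X_N$ be independent, identically distributed, isotropic and log-concave in $\R^p$, $p\ge3$. For every gauge $\psi$,
\begin{enumerate}
\item[(a)] $\E\psi(G)^2\le C\kappa\ell\;\E\psi(X)^2$;
\item[(b)] $\E\psi(X_1+\dots+X_N)^2\le C(N+\kappa\ell^2)\,\E\psi(G)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use stochastic localization (Eldan, 2013; see Klartag and Lehec, 2025). It provides a Brownian motion $B_t$ and adapted log-concave measures $\mu_t$, with means $a_t$ and covariances $A_t$, such that
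\[
a_t=\int_0^tA_s\,dB_s,\qquad a_\infty\overset d=X,\qquad A_0=I,\qquad 0\prec A_t\preceq I/t,
\]
\[
dA_t=\sum_{i=1}^p\Xi_{i,t}\,dB_t^{(i)}-A_t^2\,dt,\qquad \Xi_{i,t}=\int(x-a_t)_i\,(x-a_t)(x-a_t)^T\,\mu_t(dx).
\]

\emph{The exit time.} For isotropic log-concave $Z$ and a unit vector $u$, duality and the Cauchy--Schwarz inequality give $\|\E[(u^TZ)ZZ^T]\|_F^2\le\kappa$. Applying this to the standardized version of $\mu_t$,
\[
u^T\Big(\sum_i\Xi_{i,t}^2\Big)u=\Big\|\int u^T(x-a_t)\,(x-a_t)(x-a_t)^T\mu_t(dx)\Big\|_F^2\le\kappa\|A_t\|^3 .
\]
Let $\sigma=\inf\{t:\|A_t-I\|\ge1/2\}$, and let $\Gamma_t$ be the martingale part of $A_t-I$, stopped at $\sigma$. Before $\sigma$ we have $\sum_i\Xi_{i,t}^2\preceq4\kappa I$. The second derivative of $\Gamma\mapsto\tr\,e^\Gamma$ in a symmetric direction $\Xi$ is at most $\tr(e^\Gamma\Xi^2)$. By It\^o's formula, $e^{-2\lambda^2\kappa t}\,\tr\,e^{\lambda\Gamma_t}$ is therefore a supermartingale for each real $\lambda$.

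For $t\le1/9$, the drift of $A$ accumulated by time $\sigma\wedge t$ has norm at most $1/4$. So $\sigma\le t$ forces $\|\Gamma_\sigma\|\ge1/4$. The maximal inequality with $\lambda=\pm1/(16\kappa t)$ gives
\begin{equation}\label{eq:exit}
\Pr(\sigma\le t)\le2p\exp\{-1/(128\kappa t)\},\qquad t\le1/9.
\end{equation}
Put $t_0=1/(640\kappa\ell)$ and $\sigma'=\sigma\wedge t_0$. Then $\Pr(\sigma\le t_0)\le1/16$.

\emph{Part (a).} For a random vector $V$ write $[V]_\psi=(\E\psi(V)^2)^{1/2}$, which is subadditive. Let $\tilde A_t=A_t$ for $t<\sigma$ and $\tilde A_t=I$ afterwards. Set $\tilde a_t=\int_0^t\tilde A_s\,dB_s$. The function $f(t,x)=\E\psi(x+\frac12\sqrt{t_0-t}\,G)^2$ is convex in $x$. The drift of $f(t,\tilde a_t)$ is $\frac12\tr\{\nabla^2f\,(\tilde A_t^2-I/4)\}\ge0$. Hence $[\tilde a_{t_0}]_\psi\ge\frac12\sqrt{t_0}\,[G]_\psi$.

On the other hand, $\tilde a_{t_0}=a_{\sigma'}+(B_{t_0}-B_{\sigma'})$. Jensen's inequality gives $[a_{\sigma'}]_\psi\le[X]_\psi$. The strong Markov property gives
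\[
[B_{t_0}-B_{\sigma'}]_\psi\le\{t_0\Pr(\sigma\le t_0)\}^{1/2}[G]_\psi\le\tfrac14\sqrt{t_0}\,[G]_\psi .
\]
Thus $[G]_\psi\le4t_0^{-1/2}[X]_\psi$.

\emph{Part (b).} Take $N$ independent copies of the process and let $S_t$ be the sum of their means. The total quadratic variation of $S$ is $Q=\sum_{i=1}^NQ_i$, where the $Q_i$ are independent copies of $\int_0^\infty A_t^2\,dt$. We have $\E Q_i=I$ and
\[
\|Q_i\|\le\tfrac94t_0+\int_{\sigma_i'}^\infty t^{-2}\,dt\le2/\sigma_i'.
\]
By \eqref{eq:exit} and a union bound, $(\E\max_i\|Q_i\|^2)^{1/2}\le C\kappa(\ell+\log N)$. For independent positive semidefinite matrices, the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1) gives
\[
(\E\|Q\|^2)^{1/2}\le2\|\E Q\|+C\ell\,(\E\max_i\|Q_i\|^2)^{1/2}.
\]
Also $\kappa\ell\log N\le N+\kappa\ell\log(\kappa\ell)\le N+C\kappa\ell^2$. We conclude that
\[
\lambda_0:=(\E\|Q\|^2)^{1/2}\le C(N+\kappa\ell^2).
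\]

We now use an observation of Maurey (see Eldan and Lehec, 2014). If a continuous martingale starts at $0$ and has total quadratic variation $Q'\preceq\lambda I$ almost surely, then its limit $V$ satisfies $[V]_\psi\le\sqrt\lambda\,[G]_\psi$. Indeed, with $G$ independent of the martingale, both $V\pm(\lambda I-Q')^{1/2}G$ have law $N_p(0,\lambda I)$, and $V$ is their average.

Cut $S$ at the times when the norm of its quadratic variation reaches $2^j\lambda_0$, $j=0,1,\dots$. Piece $j$ has quadratic variation at most $2^j\lambda_0I$. For $j\ge1$ it begins only if $\|Q\|\ge2^{j-1}\lambda_0$, which has probability at most $4^{1-j}$. Applying Maurey's observation conditionally at the start of each piece,
\[
[S_\infty]_\psi\le\sum_{j\ge0}(2^j\lambda_0\,4^{1-j})^{1/2}\,[G]_\psi\le C\sqrt{\lambda_0}\,[G]_\psi .\qedhere
\]
\end{proof}

We return to the gauge $\varphi$ of $K_0-\theta$. Since $U(\theta)\le\bar U$, convexity gives
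\[
U\{\theta+(x-\theta)/\lambda\}\le\bar U+\{U(x)-\bar U\}/\lambda,\qquad\lambda\ge1.
\]
Hence $\varphi(x-\theta)\le\max[1,\,2\{U(x)-\bar U\}/p]$. By (i), $\E_F\varphi(X-\theta)^2\le1+4/p\le2$.

Let $\bar X_N$ be the mean of $N$ independent draws from $F$. Apply Lemma~\ref{lem:compare}(a) to $\psi(x)=\varphi(\Lambda^{1/2}x)$, and Lemma~\ref{lem:compare}(b) to $\psi(x)$ and to $\psi(-x)$. Since $G$ is symmetric,
\begin{equation}\label{eq:eN}
e_N^2:=\max_\pm\E\,\varphi(\pm(\bar X_N-\theta))^2\le C\kappa\ell\,\frac{N+\kappa\ell^2}{N^2}.
\end{equation}
Choose $N=\lceil C_\alpha N_{p,\epsilon}\rceil$ so that $e_{N'}\le\alpha r/16$ for all $N'\ge N$.

Consider a batch of size $b\ge mN$. Split its indices into residue classes modulo $m$, and split each class into groups of size between $N$ and $2N$. Let $V$ be the mean of $X_t-\theta$ over one group. By (iii), $V$ can be coupled with its counterpart for independent draws so that they differ with probability at most $2N\beta(m)$. Convexity gives $\E\varphi(\pm V)^2\le e_1^2$. By the Cauchy--Schwarz inequality,
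\[
\E\varphi(\pm V)\le\alpha r/16+e_1\{2N\beta(m)\}^{1/2}\le\alpha r/8 .
\]
The last step uses $e_1^2\le C\ell^5$, $N\le C_\alpha\ell^{5/2}/\epsilon^2$ and the assumption on $\beta(m)$.

The centered batch mean is a convex combination of the group means, so $\E\varphi(\pm(\theta_b-\theta))\le\alpha r/8$. Take the first $j$ with $b_j\ge mN$. By Markov's inequality, \eqref{eq:pass} with $k=1$ fails with probability at most $\alpha/2$. Hence $T\le8\max\{n^*,2mN\}$ with probability at least $1-\alpha$. \qed

\section{Proof of Proposition \ref{prop:draws}}

Draw $\mu,w\in\R^{p-1}$ and $w_0\in\R$ as independent standard normals. Let $F$ be the law of $(\xi,\,w_0+w^T\xi+\eta\zeta)$, where $\xi\sim N_{p-1}(\mu,I)$ and $\zeta\sim N(0,1)$ are independent. Then $|\Lambda|^{1/2}=\eta$ and $\theta=(\mu,w_0+w^T\mu)$.

First set $\eta=0$. The $N+1\le p$ points $\mu,\xi_1,\dots,\xi_N$ have a joint density and are almost surely affinely independent. Given these points, the values of $x\mapsto w_0+w^Tx$ at them have a nondegenerate normal law. So $(\theta,X_1,\dots,X_N)$ has a joint density. Let $f$ be the conditional density of $\theta$ given the draws. The probability that a region contains $\theta$ and has volume at most $V$ is at most
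\[
\Pr\{f(\theta)>V^{-1/2}\}+V^{1/2},
\]
which tends to $0$ with $V$.

Translation is continuous in $L^1$. Hence the joint law for $\eta>0$ converges in total variation to the law for $\eta=0$ as $\eta\to0$. Taking $V=\epsilon^p\eta$ shows that the success probability, averaged over $F$, tends to zero. \qed

\section{Proof of Theorem \ref{thm:lower}}

We may assume $N\le p^{1/50}$. All $o(1)$ terms are as $p\to\infty$, uniformly over procedures. The body is a product of a few triangles and many balls. The triangles reject almost every evaluation point that could reveal where the centers of the balls are. As a result, the procedure cannot distinguish $\theta$ from most points of a large set of other candidates.

\medskip
\emph{The body.} Let $d=\lceil p^{1/10}\rceil$ and $\delta=p^{-1/5}$. Fix a triangle whose uniform law is isotropic in $\R^2$. Let $\cK$ be the product of $\lceil p^{1/2}\rceil$ copies of this triangle and of unit balls with dimensions between $d$ and $2d$, chosen to make the total dimension $p$. Then $\theta=0$, and the components of a draw in different factors are independent. Take $U=0$ on $\cK$ and $U=\infty$ elsewhere.

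Condition on the random seed. Since $U$ takes two values, the procedure is a binary decision tree. Its coefficient vectors form a fixed set $\cA$ of at most $2^M$ elements. For $a\in\cA$ put $a_0=1-\sum_ia_i$. The corresponding evaluation point for the candidate $x$ is
\[
y_a(x)=\sum_{i=1}^Na_iX_i+a_0x .
\]

\medskip
\emph{The false candidates.} Let $L=\lfloor c_1\log p\rfloor$ and $\rho=c_2(1+N/L)^{-1/2}$, where the small constants $c_1,c_2$ are fixed below. Call a ball \emph{hidden} if every draw has norm at most $1-10\delta$ in it. Call all other factors, including the triangles, \emph{exposed}. Let $p_e$ be their total dimension. A ball is exposed with probability at most $20\delta dN$, so $\E p_e\le Cp^{0.92}$.

Put $\eta=2^{-M}p^{-5}$. Let $R$ be the set of points whose exposed coordinates lie in $[-\eta,\eta]$ and whose component in each hidden ball has norm at most $\rho$. Given the draws, let $x^*$ be uniform on $R$. We construct its hidden components by drawing a point in every ball, independently of the draws, and using only those in the hidden balls.

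The volume of a unit ball exceeds the square root of the determinant of its covariance matrix. That determinant is at most $1$ for every factor. Hence $\Vol(R)\ge\eta^{p_e}\rho^p|\Lambda|^{1/2}$. Since $\log(1/\eta)\le Cp^{0.02}$, with probability $1-o(1)$,
\begin{equation}\label{eq:volR}
\{\Vol(R)/2\}^{1/p}\ge(\rho/2)\,|\Lambda|^{1/2p}.
\end{equation}
We show in three steps that, with probability $1-o(1)$,
\begin{equation}\label{eq:same}
y_a(x^*)\in\cK\iff y_a(0)\in\cK\qquad\text{for all }a\in\cA .
\end{equation}

\medskip
\emph{Step 1: the triangles reject large coefficient vectors.} Let $Y$ be a linear functional on $\R^2$ that equals $1$ on one edge of the triangle. At a uniform point, $Y$ has the law of $1-3B$ with $B\sim\mathrm{Beta}(1,2)$. Thus
\[
\E Y=0,\qquad-2\le Y\le1,\qquad\Pr(Y\ge1-t)\ge t/3\ \ (0<t\le1),\qquad\Pr(Y\le-3/2)=1/36 .
\]
Let $Y_1,Y_2,\dots$ be independent copies. Any linear combination $S$ of them has $\E S^4\le C(\E S^2)^2$, so $\E S_+=\frac12\E|S|\ge c(\E S^2)^{1/2}$. By the Paley--Zygmund inequality, there is $c_3>0$ such that $\Pr(\sum_it_iY_i\ge c_3\|t\|)\ge c_3$ for every vector $t$.

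Fix $a$. Relabel its entries so that $|a_1|\ge|a_2|\ge\cdots$, padding with zeros if $N<L$. For $l=1,\dots,L$, let $a^{(l)}=(a_{L+l},a_{2L+l},\dots)$. Splitting a sum into groups in this way follows Montgomery-Smith (1990). Define
\[
s=0.9\sum_{i=2}^L|a_i|+c_3\sum_{l=1}^L\|a^{(l)}\|,\qquad
w(a)=s+\begin{cases}(1-\delta)a_1,&a_1\ge0,\\ \frac32|a_1|,&a_1<0.\end{cases}
\]
The first $L$ terms of $\sum_ia_iY_i$ and the $L$ groups are independent. Bounding each from below gives $\Pr\{\sum_ia_iY_i\ge w(a)\}\ge\delta c^L$. Choose $c_1$ so that $c^L\ge p^{-1/10}$. The triangles are independent. So, except with probability $2^M\exp(-p^{1/5})=o(1)$, each $a\in\cA$ has a triangle in which $Y\{y_a(0)\}\ge w(a)$.

Each group has at most $N/L$ entries, so
\begin{equation}\label{eq:l1}
\sum_{i\ge2}|a_i|\le Cs\,(1+N/L)^{1/2},\qquad|a_0|\le1+C\sqrt N\,w(a).
\end{equation}
Replacing $0$ by $x^*$ changes the value of $Y$ by at most $C|a_0|\eta$. Consequently, for large $p$, if $w(a)>1+\delta$ then neither $y_a(0)$ nor $y_a(x^*)$ lies in $\cK$.

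\medskip
\emph{Step 2: the hidden balls accept the remaining vectors.} Suppose $w(a)\le1+\delta$. Then $|a_1|+s\le1+3\delta$. Put $z=1+4\delta-|a_1|$, so that $s+\delta\le z\le2$.

We have $|1-a_1|\le7z$. For $a_1\ge0$ this is because $|1-a_1|=|z-4\delta|$ and $z\ge\delta$. For $a_1<0$ it is because $|a_1|\le0.7$. With \eqref{eq:l1}, this gives
\[
\rho|a_0|\le Cc_2z,\qquad\sum_{i\ge2}|a_i|+\rho|a_0|\le Cz\sqrt N .
\]
By the ordering, $\|a^{(1)}\|\ge\dots\ge\|a^{(L)}\|$ and $\|a^{(1)}\|\le|a_L|+\|a^{(L)}\|\le Cs/L$. Hence
\[
\sum_{i=2}^La_i^2\le\frac{|a_1|z}{0.9},\qquad\sum_{i>L}a_i^2\le\frac{Cz^2}{L}.
\]

In each ball, the directions of the $N$ draws and of the point drawn for $x^*$ are independent and uniform. By concentration on the sphere and a union bound, with probability $1-o(1)$ all their pairwise cosines, in all balls, are at most $\mu=C(\log p/d)^{1/2}$ in absolute value. Note that $\mu N=o(1)$.

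Let $y$ be the component of $y_a(0)$ or of $y_a(x^*)$ in a hidden ball. Expanding its squared norm,
\begin{align*}
\|y\|^2&\le(1-10\delta)^2a_1^2+\frac{|a_1|z}{0.9}+Cz\Big(\frac1L+c_2^2+\mu N\Big)\\
&\le(1-10\delta)^2a_1^2+\frac{|a_1|z}{0.9}+\frac z{10},
\end{align*}
provided $c_2$ is small and $p$ is large. Now use $|a_1|+z=1+4\delta$ and $|a_1|/9+1/10\le1/4$ to get
\[
\|y\|^2\le(1+4\delta)^2-\tfrac34z-19\delta a_1^2\le1+9\delta-\tfrac34z-19\delta a_1^2 .
\]
If $|a_1|\ge0.8$, then $19a_1^2>9$. Otherwise $z>0.2$. In both cases $\|y\|<1$. So both evaluation points lie inside every hidden ball.

\medskip
\emph{Step 3: the exposed factors do not detect the change.} Let $\psi$ be the gauge of $\cK$, which is the maximum of the gauges of its factors. Put $t=p^2\eta$. If $w(a)\le1+\delta$, then $|a_0|\le C\sqrt N$. Replacing $0$ by $x^*$ therefore changes the gauge of each exposed factor by less than $t$. By Step 2, \eqref{eq:same} can fail for this $a$ only if
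\begin{equation}\label{eq:shell}
1-t<\psi\{y_a(0)\}\le1+t .
\end{equation}
Multiply all draws by $\lambda=(1-t)/(1+t)$. This maps $\cK^N$ into itself, has Jacobian $\lambda^{Np}$, and sends the set $\{\psi(y_a(0))\le1+t\}$ into $\{\psi(y_a(0))\le1-t\}$. So \eqref{eq:shell} has probability at most $1-\lambda^{Np}\le2Npt$. A union bound over $\cA$ gives $2^{M+1}Np^3\eta=o(1)$. This proves \eqref{eq:same}.

\medskip
\emph{Conclusion.} When \eqref{eq:same} holds, the procedure makes the same decision for $x^*$ as for $\theta=0$. Averaging over the seed, $\Pr(x^*\in\cC)\ge0.9-o(1)$. Thus $\Vol(\cC\cap R)/\Vol(R)$ has mean at least $0.85$ for large $p$. It is therefore at least $1/2$ with probability at least $0.7$. By \eqref{eq:volR}, with probability at least $0.6$,
\[
\Vol(\cC)^{1/p}\ge(\rho/2)\,|\Lambda|^{1/2p}.
\]
The procedure succeeds with probability at least $0.9$, so $\epsilon\ge\rho/2$. That is, $1+N/L\ge c_2^2/(4\epsilon^2)$. For $\epsilon\le c_2/3$ this gives $N\ge c\log p/\epsilon^2$. \qed

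\end{document}
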